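# UNIFORM CONVEXITY AND LOWER COMPLEXITY BOUNDS FOR SMOOTH SADDLE POINT PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Extragradient algorithms in Banach spaces are usually studied under 2-uniform convexity, which excludes $L_p$ for $p>2$. We show that this hypothesis is close to necessary for their rate $O(1/N)$, whatever the algorithm, already for smooth convex-concave problems on a product of two unit balls. Deterministic first-order methods can guarantee a duality gap $O(N^{-\gamma})$ for every $\gamma<1$ if and only if the space has an equivalent $q$-uniformly convex norm for every $q>2$. For such methods, any exponent $\gamma>1/2$ forces superreflexivity. In infinite-dimensional $L_p$, $2<p\le\infty$, the worst-case gap after $N$ evaluations is at least of order $N^{-\alpha(p)}(\log N)^{-6}$, where $\alpha(p)=\frac2p+\frac{p-2}{2p-2}<1$ and $\alpha(\infty)=\frac12$. This bound also holds for randomized methods with bounded queries. We do not determine the exact exponent for $p>2$.

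*Key words and phrases:* Extragradient method; Saddle point problem; Variational inequality; Uniformly convex Banach space; Oracle complexity.

*2020 Mathematics Subject Classification.* 47H05, 47J20, 46B20, 90C47, 90C60.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space with dual $E^*$, closed unit ball $B$ and modulus of convexity $\delta_E$. For $q\ge2$, the norm is *$q$-uniformly convex* if $\delta_E(\epsilon)\ge c\epsilon^q$ for some $c>0$. We put

$$q(E)=\inf\{q\ge 2: E\text{ has an equivalent }q\text{-uniformly convex norm}\},$$

with $\inf\emptyset=\infty$. By Pisier [16], $q(E)<\infty$ exactly when $E$ is superreflexive. For $1<p<\infty$, the space $L_p$ is $\max\{p,2\}$-uniformly convex.

Given a closed convex set $C$ and a monotone operator $A$, the variational inequality problem asks for $\bar z\in C$ with

$$\langle z-\bar z,A\bar z\rangle\ge0\quad\text{for all } z\in C.\tag{1.1}$$

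We study the case of saddle points. Give $E\times E$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$ and let $C=B\times B$. Let $\mathcal F(E)$ consist of the differentiable functions $f:E\times E\to\mathbb R$, convex in $x$ and concave in $y$, for which $A=(\nabla_xf,-\nabla_yf)$ is 1-Lipschitz. The solutions of (1.1) are then the saddle points of $f$ on $C$. The error of a point $(\bar x,\bar y)\in C$ is measured by

$$\operatorname{Gap}_f(\bar x,\bar y)=\sup_{y\in B}f(\bar x,y)-\inf_{x\in B}f(x,\bar y).$$

Korpelevich [6] introduced the extragradient method for saddle point problems. Written with the duality mapping $J$ and the generalized projection $\Pi_C$, it reads

$$w_n=\Pi_CJ^{-1}(Jz_n-\tau Az_n),\qquad z_{n+1}=\Pi_CJ^{-1}(Jz_n-\tau Aw_n).\tag{1.2}$$

Censor, Gibali and Reich [3] replaced the second projection by a projection onto a half-space. Liu [7] carried their method to Banach spaces, and Ogbuisi [14] obtained strong convergence with self-adaptive step sizes.

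Ogbuisi's algorithm no longer needs the Lipschitz constant. However, its step size parameter must lie below the 2-uniform convexity constant of the space, because the quadratic growth of the Lyapunov functional absorbs the error $Aw_n-Az_n$. The same absorption gives Nemirovski's rate $O(1/N)$ for the averaged iterates [10]. This leads to the following question.

*Is 2-uniform convexity needed only by these algorithms, or does every method need it in order to solve smooth saddle point problems at the rate $1/N$?*

Two special cases suggest that it could be dropped. Smooth convex minimization over $B$ has the rate $O(1/N)$ in every norm, by the conditional gradient method (see [5]). For bilinear games between a cube and a simplex, Sherman [17] reached the rate $1/N$ up to logarithms, although the cube has no useful strongly convex function.

The known lower bounds have order $1/N$ for Euclidean bilinear problems [15], and order $N^{-1-2/p}$ for smooth minimization in $\ell_p$, $2\le p<\infty$ [5]. See [8] for problems in which the constraint and the smoothness refer to different norms, and [18] for a comparison of saddle point problems with general variational inequalities. Uniformly convex renormings are known to govern online learning [19], but there the adversary need not answer according to one fixed smooth function. To our knowledge, no lower bound above the order $1/N$ was known for $\mathcal F(L_p)$, $2<p\le\infty$.

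We show that the hypothesis belongs to the problem, up to an arbitrarily small loss in the exponents. Let $e_N(E)$ be the best gap that a deterministic method with $N$ evaluations can guarantee on $\mathcal F(E)$. Put

$$\nu(q)=\frac{q-2}{2q-2},\qquad \alpha(q)=\frac2q+\nu(q)=1-\frac{(q-2)^2}{2q(q-1)},\qquad \nu(\infty)=\alpha(\infty)=\frac12 .$$

Our results are the following.

1. In infinite-dimensional $L_p$, $2<p\le\infty$, we have $e_N\ge cN^{-\alpha(p)}(\log N)^{-6}$. The same bound holds, with probability at least $1/2$, for randomized methods with bounded queries (Theorem 3.5).
2. If $E$ is any Banach space with $q(E)>2$ and $e_N(E)=O(N^{-\gamma})$, then $\gamma\le\alpha(q(E))$ (Theorem 3.7).
3. Consequently, $e_N(E)=O(N^{-\gamma})$ for every $\gamma<1$ if and only if $q(E)=2$ (Corollary 3.8).

The proofs use the resisting oracle of Nemirovski and Yudin [11], with offsets as in [5] and a chain property as in [2]. Smoothness comes from a strongly convex term in dual variables, as in Nesterov [12]. The new ingredient is the choice of that term. It lets us join $G$ chains of length $\ell$ into one chain of length $G\ell$ whose Lipschitz constant in $\ell_\infty$ is only of order $G+\ell$, up to logarithms.

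## 2. PRELIMINARIES

We write $r'$ for the exponent conjugate to $r$.

**Definition 2.1.** A *deterministic $N$-step method* chooses points $z_1,\dots,z_N\in E\times E$ in turn, receives $f(z_t)$ and $Az_t$ after each choice, and returns a point $z_{N+1}\in C$. Each point may be an arbitrary function of the preceding answers. We set

$$e_N(E)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F(E)}\operatorname{Gap}_f(z_{N+1}).$$

A *randomized* method uses measurable rules that also depend on a random seed.

Only the evaluations are counted. The definition therefore covers (1.2) and all its anchored, inertial, self-adaptive and averaged variants.

**Lemma 2.1** (see [20]). *Let $|\cdot|$ be a $q$-uniformly convex norm on $E$, and denote its dual norm in the same way. There are $c,\tilde c>0$ such that*

$$|tx+(1-t)y|^q\le t|x|^q+(1-t)|y|^q-c\big(t^q(1-t)+t(1-t)^q\big)|x-y|^q,\tag{2.1}$$

$$|\varphi+\psi|^{q'}\le|\varphi|^{q'}+q'\langle J_{q'}\varphi,\psi\rangle+\tilde c\,|\psi|^{q'}\tag{2.2}$$

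*for $x,y\in E$, $t\in[0,1]$ and $\varphi,\psi\in E^*$. Here $J_{q'}:E^*\to E$ is the generalized duality mapping.*

**Lemma 2.2** (see [1]). *Let $1<s\le2$. At a point with positive coordinates, the second derivative of $\|\cdot\|_s^2$ in a direction $h$ is at least $2(s-1)\|h\|_s^2$.*

A *dyadic difference sequence* has the form $d_i=\varepsilon_iv_i(\varepsilon_1,\dots,\varepsilon_{i-1})$, where the $\varepsilon_i$ are independent random signs.

**Lemma 2.3** (see [16], and also [19]). *Let $2\le q<\infty$. Suppose that there is a constant $c$ such that*

$$\Big(\mathbb E\Big\|\sum_{i\le n}d_i\Big\|^2\Big)^{1/2}\le c\,n^{1-1/q}$$

*for all $n$ and all $E^*$-valued dyadic difference sequences with $\|d_i\|\le1$. Then $q(E)\le q$.*

The next upper bound is the standard analysis of [10, 13] with a uniformly convex function. We include it for completeness.

**Lemma 2.4.** *If $E$ has an equivalent $q$-uniformly convex norm $|\cdot|$, then $e_N(E)=O(N^{-2/q})$.*

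*Proof.* Let $h(x,y)=|x|^q+|y|^q$. By (2.1), there is $c>0$ with the following property: if $\psi$ is $h$ plus a continuous affine function and $\hat z$ minimizes $\psi$ on $C$, then $\psi(z)\ge\psi(\hat z)+c\|z-\hat z\|^q$ on $C$.

Put $n=\lfloor N/2\rfloor$ and $\tau=2cn^{2/q-1}$. Define recursively

$$\psi_i(z)=h(z)+\tau\sum_{l<i}\langle z-w_l,Aw_l\rangle,\qquad z_i=\operatorname*{argmin}_C\psi_i,\qquad w_i=\operatorname*{argmin}_C\big(\psi_i+\tau\langle\cdot,Az_i\rangle\big).$$

With $d=\|w_i-z_i\|$ and $\tilde d=\|z_{i+1}-w_i\|$, two applications of the property above give

$$\psi_{i+1}(z_{i+1})\ge\psi_i(z_i)+c(d^q+\tilde d^q)-\tau d\tilde d\ge\psi_i(z_i)-2c/n.$$

The last step uses $n^{2/q-1}d^2\le d^q+1/n$. Summing, we obtain $\tau\sum_{i\le n}\langle w_i-z,Aw_i\rangle\le h(z)+2c$ for all $z\in C$. Since $f$ is convex-concave, the gap of $\frac1n\sum_i w_i$ is at most $(\sup_Ch+2c)/(n\tau)=O(n^{-2/q})$. ∎

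## 3. MAIN RESULTS

We first construct a convex-concave function in finite dimension. Fix $N\ge2$ and $r\in(2,\infty]$. Put $\beta=1-2/r$, so that $\nu(r)=\beta/(1+\beta)$. We use the following notation.

**P1. Parameters.** Let

$$G=\lceil(N+1)^{1/(1+\beta)}\rceil,\qquad \ell=\lceil(N+1)^{\beta/(1+\beta)}\rceil,\qquad D=\lceil65\log(8G)\rceil,$$

$$\delta=\frac1{4G},\qquad \eta=\frac{\delta}{100\ell},\qquad L=\log\Big(1+\frac{4GD}{\eta^2}\Big),\qquad s=1+\frac1L,\qquad\kappa=\frac1{52L^2},$$

$$n=GD\ell,\qquad \Lambda=800L^3\big((GD)^\beta+DL\ell\big).$$

Then $L\ge\max\{1,\log\ell\}$ and, with an absolute constant $c_0$,

$$N+1\le G\ell\le4(N+1),\qquad n\le c_0N\log N,\qquad\Lambda\le c_0N^{\nu(r)}(\log N)^5.\tag{3.1}$$

**P2. Indices.** The coordinates of $\mathbb R^n$ are the pairs $i=(j,k)$ with $1\le j\le GD$ and $1\le k\le\ell$. We call $j$ a *stage*. The stages are divided into $G$ consecutive *groups* of $D$ stages, and $g(j)=\lceil j/D\rceil$ is the group of $j$. The *layer* of $(j,k)$ is $(g(j)-1)\ell+k$. Thus there are $G\ell$ layers, each with $D$ coordinates.

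**P3. The function $\Phi$.** For $\xi\in\mathbb R^n$ write $\xi_j=(\xi_{jk})_{k\le \ell}$, and put

$$\bar\xi_j=\sum_k\xi_{jk},\qquad \pi_j=\sum_k\omega_k\xi_{jk},\qquad\text{where }\omega_k=1+\frac{k-1}\ell .$$

Let $\Delta=\{\xi\ge0:\pi_j\le2\text{ for all }j\}$. On $\Delta$ we have $\|\xi_j\|_s\le\bar\xi_j\le\pi_j\le2\bar\xi_j$. For each group $g$ put

$$T_g=\sum_{g(j)=g}\pi_j^2,\qquad Q_g=\sum_{g(j)=g}\|\xi_j\|_s^2,\qquad S_g=\eta^2+\sum_{l\ge g}T_l,\qquad\theta_g=\frac{S_{g+1}}{S_g},$$

where $S_{G+1}=\eta^2$. Define the nonnegative $C^1$ function

$$\Phi(\xi)=\frac12\sum_j\pi_j^2+\kappa\sum_g\Big(\frac1\ell+\theta_g\Big)Q_g.\tag{3.2}$$

The purpose of $\theta_g$ is as follows. In the last group on which $\xi$ is nonzero, the term $\theta_gQ_g$ has almost no effect, and this will force sparsity. On the other hand, $\theta_g$ can be small for only a few groups at a time. Indeed, let $\rho_g=1-\theta_g=T_g/S_g$. Then on $\Delta$,

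$$\sum_g\rho_g\le\sum_g\log\frac1{\theta_g}=\log\frac{S_1}{\eta^2}\le L.\tag{3.3}$$

**Lemma 3.1.** *For all $\xi,\tilde\xi\in\Delta$,*

$$\langle\xi-\tilde\xi,\nabla\Phi(\xi)-\nabla\Phi(\tilde\xi)\rangle\ge\Lambda^{-1}\|\xi-\tilde\xi\|_{r'}^2.$$

*Proof.* Let dots denote derivatives in a direction $h$ at an interior point of $\Delta$. Since $\nabla\Phi$ is continuous, it suffices to prove that $\ddot\Phi\ge\Lambda^{-1}\|h\|_{r'}^2$. Put

$$V=\sum_j\dot\pi_j^2,\qquad H_g=\sum_{g(j)=g}\|h_j\|_s^2.$$

Fix $g$, omit it from the notation, and write $S_+=S_{g+1}$. Each of the functions $X=T,S,S_+$ satisfies $|\dot X|\le2\sqrt{XV}$ and $0\le\ddot X\le2V$. We have

$$\dot\theta=\frac{\dot S_+T-S_+\dot T}{S^2},\qquad -\ddot\theta=\frac{\ddot T}S-\frac{2\dot T\dot S}{S^2}-\frac{T\ddot S}{S^2}+\frac{2T\dot S^2}{S^3}.$$

Using $\sqrt T+\sqrt{S_+}\le\sqrt{2S}$, we obtain

$$T\dot\theta^2\le8\theta\rho^2V,\qquad T|\ddot\theta|\le20\rho V.$$

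Also $Q\le T$ and $|\dot Q|\le2\sqrt{TH}$, and Lemma 2.2 gives $\ddot Q\ge2H/L$. Hence

$$2|\dot\theta\dot Q|\le4\sqrt8\,\rho\sqrt{\theta HV}\le\theta H/L+32L\rho^2V.$$

The second derivative of $\theta Q$ is therefore at least $\theta H/L-52L\rho V$. Summing over $g$ and using (3.3), we get

$$\ddot\Phi\ge V-52\kappa L^2V+\frac\kappa L\sum_j\chi_j\|h_j\|_s^2=\frac\kappa L\sum_j\chi_j\|h_j\|_s^2,\qquad\text{where }\chi_j=\frac1\ell+\theta_{g(j)}.$$

By (3.3), at most $2L$ groups have $\theta_g<1/2$. In those groups $1/\chi_j\le\ell$, and in all others $1/\chi_j\le2$. Thus

$$\big\|(1/\chi_j)_j\big\|_{1/\beta}\le2(GD)^\beta+2DL\ell.$$

Finally, $\|h_j\|_{r'}\le\|h_j\|_1\le e\|h_j\|_s$, because $L\ge\log\ell$. Since $2/r'=1+\beta$, Hölder's inequality gives

$$\|h\|_{r'}^2\le e^2\big\|(1/\chi_j)_j\big\|_{1/\beta}\sum_j\chi_j\|h_j\|_s^2\le104e^2L^3\big((GD)^\beta+DL\ell\big)\ddot\Phi\le\Lambda\ddot\Phi.\qquad∎$$

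For $v\in\mathbb R^n$, let $\mathcal R(v)$ be the unique maximizer of $\langle v,\xi\rangle-\Phi(\xi)$ over $\Delta$.

**Lemma 3.2.** *Let $\xi=\mathcal R(v)$.*

*(a) If $v_{jk}\le0$, then $\xi_{jk}=0$.*

*(b) $\min\{v_{jk},2\}\le8\bar\xi_j$ for all $j,k$.*

*(c) Suppose that $\xi$ vanishes on all groups after $g(j)$. If $k<l$ and $v_{jl}<v_{jk}-\eta$, then $\xi_{jl}=0$.*

*Proof.* Regard $\theta_g$ as a function of $(\pi_j)_j$. Differentiating (3.2) gives $\partial\Phi/\partial\xi_{jk}=\omega_k\hat\pi_j+\sigma_j\gamma_{jk}$, where

$$\hat\pi_j=\pi_j+\kappa\sum_gQ_g\frac{\partial\theta_g}{\partial\pi_j},\qquad\sigma_j=2\kappa\Big(\frac1\ell+\theta_{g(j)}\Big)\|\xi_j\|_s,\qquad \gamma_{jk}=\Big(\frac{\xi_{jk}}{\|\xi_j\|_s}\Big)^{s-1}\in[0,1].$$

If $\xi_j=0$, we take $\gamma_{jk}=0$. Since $|\partial\theta_g/\partial\pi_j|\le2\pi_j/S_g$ and $Q_g\le T_g$, inequality (3.3) yields $|\hat\pi_j-\pi_j|\le2\kappa L\pi_j\le\pi_j/2$. Also $\sigma_j\le\pi_j$.

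By the Karush-Kuhn-Tucker conditions, there are $\mu_j\ge0$, with $\mu_j=0$ unless $\pi_j=2$, such that

$$v_{jk}\le\omega_k(\hat\pi_j+\mu_j)+\sigma_j\gamma_{jk},\qquad\text{with equality if }\xi_{jk}>0.\tag{3.4}$$

If $\xi_{jk}>0$, the right-hand side is positive. This proves (a).

If $\pi_j<2$, then (3.4) gives $v_{jk}\le4\pi_j\le8\bar\xi_j$. If $\pi_j=2$, then $\bar\xi_j\ge1$. This proves (b).

Under the hypothesis of (c), we have $\theta_{g(j)}\le\eta^2/(\eta^2+\pi_j^2)$, so $\theta_{g(j)}\pi_j\le\eta/2$. Hence $\sigma_j\le\hat\pi_j/\ell+\eta$. If $\xi_{jl}>0$, then (3.4) gives $v_{jl}-v_{jk}\ge\hat\pi_j/\ell-\sigma_j\ge-\eta$, which is a contradiction. ∎

Introduce the offsets $b_{jk}=g(j)\delta+4k\eta$ and $\tilde b_{jk}=4k\eta$. For $x,y\in\mathbb R^n$, define

$$F(x,y)=\max_{\xi\in\Delta}\min_{\zeta\in\Delta}\Big\{\sum_j\bar\xi_j-\sum_{l\le j}\bar\zeta_l\bar\xi_j-\langle x+b,\xi\rangle+\langle y+\tilde b,\zeta\rangle-\Phi(\xi)+\Phi(\zeta)\Big\}.\tag{3.5}$$

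Let $P_t$ be the projection of $\mathbb R^n$ that sets all layers after the $t$-th to zero. Let $W_t$ be the set of pairs $(x,y)$ such that $|x_i|,|y_i|\le\eta$ for every coordinate $i$ of layer at least $t$.

**Lemma 3.3.** *The function $F$ is convex-concave and $C^1$, and it has the following properties.*

*(a) The operator $(\nabla_xF,-\nabla_yF)$ is $\Lambda^{-1}$-inverse strongly monotone on $\ell_r^n\times\ell_r^n$. In particular, it is $\Lambda$-Lipschitz.*

*(b) For $1\le t\le G\ell$ and $(x,y)\in W_t$, we have $F(x,y)=F(P_tx,P_ty)$.*

*(c) If $(x,y)\in W_{G\ell}$ and all coordinates of $w$ are at least $1$, then $F(x,w)-F(w,y)\ge1/48$.*

*Proof.* By Lemma 3.1, the expression in (3.5) is strictly concave in $\xi$ and strictly convex in $\zeta$. So the maximum and the minimum commute, and there is a unique saddle point $(\xi,\zeta)$. The two orders show that $F$ is convex in $x$ with subgradient $-\xi$, and concave in $y$ with supergradient $\zeta$. Put

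$$m_j=1-\sum_{l\le j}\bar\zeta_l,\qquad\lambda_j=\sum_{l\ge j}\bar\xi_l,\qquad m_0=1.$$

We regard $m$ and $\lambda$ as vectors of $\mathbb R^n$ that are constant on each stage. The saddle point conditions are

$$\xi=\mathcal R(m-x-b),\qquad\zeta=\mathcal R(\lambda-y-\tilde b).\tag{3.6}$$

(a) Mark with a circle the objects belonging to a second point $(x^\circ,y^\circ)$. Add the first-order optimality inequalities for (3.6) at the two points. The coupling terms cancel, because

$$\langle m-m^\circ,\xi-\xi^\circ\rangle+\langle\lambda-\lambda^\circ,\zeta-\zeta^\circ\rangle=0.$$

Lemma 3.1 then gives

$$\Lambda^{-1}\big(\|\xi-\xi^\circ\|_{r'}^2+\|\zeta-\zeta^\circ\|_{r'}^2\big)\le-\langle x-x^\circ,\xi-\xi^\circ\rangle-\langle y-y^\circ,\zeta-\zeta^\circ\rangle.$$

Thus $(\xi,\zeta)$ depends continuously on $(x,y)$. Consequently $F$ is $C^1$ with $(\nabla_xF,-\nabla_yF)=-(\xi,\zeta)$, and the inequality is (a).

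(b) Let $(x,y)\in W_t$, and write $t=(g-1)\ell+k$ with $1\le k\le\ell$. We show that $\xi$ and $\zeta$ vanish on all layers after $t$.

For every stage $j$ of group $g$, we have $|x_{jk}|,|y_{jk}|\le\eta$. Moreover $m_j\le1$ and $\bar\xi_j\le\min\{\lambda_j,2\}$. Lemma 3.2(b), applied to both equations in (3.6), therefore gives

$$m_j-g\delta-5\ell\eta\le8\bar\xi_j,\qquad\bar\xi_j-5\ell\eta\le8\bar\zeta_j=8(m_{j-1}-m_j).$$

With $m_*=g\delta+45\ell\eta$, these inequalities imply

$$m_j-m_*\le\tfrac{64}{65}(m_{j-1}-m_*).$$

We iterate this over the $D$ stages of the group. Since $(64/65)^D\le\delta/2$ and $45\ell\eta\le\delta/2$, we get $m_{gD}\le(g+1)\delta$.

The sequence $(m_j)$ is nonincreasing. So every coordinate of $m-x-b$ in a group after $g$ is at most $\eta-4\eta<0$, and $\xi$ vanishes on those groups by Lemma 3.2(a). Then $\lambda$ vanishes on them too, and $\lambda-y-\tilde b$ is negative there. Hence $\zeta$ also vanishes on all groups after $g$.

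Now let $j$ be a stage of group $g$ and let $l>k$. Both vectors $v=m-x-b$ and $v=\lambda-y-\tilde b$ satisfy $v_{jl}\le v_{jk}+2\eta-4\eta<v_{jk}-\eta$. Lemma 3.2(c) gives $\xi_{jl}=\zeta_{jl}=0$.

We have shown that on $W_t$ the partial derivatives of $F$ in the layers after $t$ vanish. The segment from $(x,y)$ to $(P_tx,P_ty)$ lies in $W_t$, so (b) follows.

(c) Taking $\zeta=0$ in (3.5) gives $F(w,y)\le0$. To estimate $F(x,w)$, let $\xi$ be $1/12$ at the coordinate $(GD,\ell)$ and zero elsewhere. The terms that contain $\zeta$ then have a nonnegative sum, and $\Phi(\xi)\le3/144$. Hence

$$F(x,w)\ge\tfrac1{12}(1-G\delta-5\ell\eta)-\tfrac3{144}\ge\tfrac1{48}.\qquad∎$$

We now transfer $F$ to the space $E$. Fix $a,K>0$. Suppose that functionals $\varphi_i\in E^*$, indexed as in P2, and a point $u\in B$ satisfy

$$\big\|(\langle x,\varphi_i\rangle)_i\big\|_r\le K\|x\|\ \text{ for all }x\in E,\qquad\langle u,\varphi_i\rangle\ge a\ \text{ for all }i.\tag{3.7}$$

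Put $Ux=a^{-1}(\langle x,\varphi_i\rangle)_i$, and define

$$f(x,y)=\frac{a^2}{K^2\Lambda}F(Ux,Uy),\qquad f_t(x,y)=\frac{a^2}{K^2\Lambda}F(P_tUx,P_tUy).$$

The *simulated run* of a method is the sequence $z_t=(x_t,y_t)$, $1\le t\le N+1$, obtained by answering the $t$-th query according to $f_t$. Note that $z_t$ depends only on the functionals of the layers before $t$.

**Lemma 3.4.** *Assume (3.7). Then $f\in\mathcal F(E)$, and its operator $A$ is 1-inverse strongly monotone. Suppose also that the simulated run satisfies*

$$|\langle x_t,\varphi_i\rangle|<a\eta\ \text{ and }\ |\langle y_t,\varphi_i\rangle|<a\eta\quad\text{whenever }t\le N+1\text{ and }i\text{ has layer at least }t.\tag{3.8}$$

*Then it is the run of the method on $f$, and $\operatorname{Gap}_f(z_{N+1})\ge a^2/(48K^2\Lambda)$.*

*Proof.* The first statement follows from Lemma 3.3(a) and $\|U\|\le K/a$. By (3.8) and Lemma 3.3(b), $f=f_t$ in a neighbourhood of $z_t$. So the two runs agree, by induction on $t$. Since $G\ell\ge N+1$, we have $(Ux_{N+1},Uy_{N+1})\in W_{G\ell}$. Lemma 3.3(c) with $w=Uu$ gives the stated lower bound for $f(x_{N+1},u)-f(u,y_{N+1})$, and hence for the gap. ∎

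**Theorem 3.5.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $2<p\le\infty$ and $N\ge2$. Let $E$ contain an isometric copy of $\ell_p^d$ that is the range of a projection of norm one. Put*

$$\epsilon_N=c_1N^{-\alpha(p)}(\log N)^{-6}.$$

*(i) If $d\ge c_2N^2\log N$, then $e_N(E)\ge\epsilon_N$.*

*(ii) Let $R\ge1$ and $d\ge c_2R^2N^5$. For every randomized $N$-step method whose queries lie in $RB\times RB$, there is $f\in\mathcal F(E)$ such that $\operatorname{Gap}_f(z_{N+1})\ge\epsilon_N$ with probability at least $1/2$.*

*In particular, both conclusions hold for all $N\ge2$ and $R\ge1$ in every infinite-dimensional $L_p$ space.*

*Proof.* Take $r=p$, $K=1$ and $a=n^{-1/p}$. By (3.1), $a^2/(48\Lambda)\ge\epsilon_N$ for a suitable $c_1$.

Choose $n$ disjoint sets of $M$ coordinates of $\ell_p^d$. Let $\varphi_i$ be any functional of norm one supported on the $i$-th set, composed with the projection. Let $u_i$ be a unit vector supported on that set with $\langle u_i,\varphi_i\rangle=1$. Then (3.7) holds with $u=a\sum_iu_i$. By Lemma 3.4, it remains to arrange (3.8).

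(i) Let $M=2N+3$, and choose the functionals layer by layer. When layer $t$ is reached, the points $z_l$ with $l\le\min\{t,N+1\}$ are already determined. Their components $x_l,y_l$ are fewer than $M$ vectors. So each functional of layer $t$ can be chosen to vanish on all of them, which gives (3.8). This uses $nM\le c_2N^2\log N$ coordinates.

(ii) Let the entries of all the $\varphi_i$ be $\pm M^{-1/p'}$, with independent random signs. If $\|x\|\le R$, then $\langle x,\varphi_i\rangle$ is a Rademacher sum with variance at most $M^{-2/p'}M^{1-2/p}R^2=R^2/M$. In the simulated run, $z_t$ is independent of the signs in layer $t$ and all later layers. By Hoeffding's inequality, (3.8) fails with probability at most

$$4n(N+1)\exp\big(-Ma^2\eta^2/(2R^2)\big).$$

This is at most $1/2$ when $M=\lceil2R^2(a\eta)^{-2}\log(8n(N+1))\rceil$, and then $nM\le c_2R^2N^5$. By Fubini's theorem, there is a fixed choice of signs for which (3.8) holds with probability at least $1/2$ over the seed. ∎

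A space with $q(E)>2$ need not contain such copies of $\ell_p^d$. To find the functionals in general, we use a game in the spirit of [9].

The game $\Gamma(n,a)$ has $n$ rounds. In round $t$, Player I names a finite-dimensional subspace $V_t\subset E$. Player II answers with $\varphi_t\in E^*$ that has norm at most one and vanishes on $V_t$. A strategy of Player I is *bounded* if the dimensions of the subspaces it can name have a common bound. We say that *Player I wins* $\Gamma(n,a)$ if some bounded strategy ensures that no $u\in B$ satisfies $\langle u,\varphi_t\rangle\ge a$ for all $t$.

**Lemma 3.6.** *Let $2<q_0<\infty$ and $c>0$. Suppose that for every $a\in(0,1]$, Player I wins $\Gamma(n_a,a)$ for some $n_a\le ca^{-q_0}$. Then $q(E)\le q_0$.*

*Proof.* **Step 1.** We show that there is $c_3$ such that, for every $n$, some bounded strategy for $n$ rounds ensures

$$\Big(\sum_{t\le n}\langle u,\varphi_t\rangle^2\Big)^{1/2}\le c_3n^{1/2-1/q_0}\quad\text{for all }u\in B.\tag{3.9}$$

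The counting argument is of a kind familiar from the theory of the Szlenk index [4].

Let $a_0$ be the largest integer power of $2$ not exceeding $n^{-1/q_0}$. For each power of two $a\in[a_0,1]$, fix a bounded winning strategy $\Sigma_a$ for $\Gamma(n_a,a)$. In round $t$, Player I names the sum of the subspaces that the strategies $\Sigma_a$ prescribe after all subsequences of $(\varphi_1,\dots,\varphi_{t-1})$ of length less than $n_a$, including the empty one. This strategy is bounded.

By induction, every subsequence of $(\varphi_t)$ of length at most $n_a$ is a legal play against $\Sigma_a$. Considering $u$ and $-u$, we see that $|\langle u,\varphi_t\rangle|\ge a$ for at most $2ca^{-q_0}$ indices $t$. Hence

$$\sum_t\langle u,\varphi_t\rangle^2\le na_0^2+\sum_a8c\,a^{2-q_0}.$$

Since $q_0>2$, this gives (3.9).

**Step 2.** Let $\Theta(m)$ be the least constant such that

$$\mathbb E\Big\|\sum_{i\le m}d_i\Big\|^2\le\Theta(m)^2\sum_{i\le m}\mathbb E\|d_i\|^2$$

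for all $E^*$-valued dyadic difference sequences. Fix $n$, and let $k$ bound the dimensions in the strategy of Step 1. Divide a difference sequence of length $nm$ into $n$ consecutive blocks of length $m$, with sums $X_1,\dots,X_n$.

We play the strategy along each sample path. When it names $V_t$, let $Y_t\in E^*$ be a norm-preserving extension of $X_t|_{V_t}$, and put $Z_t=X_t-Y_t$. Answer with $\varphi_t=Z_t/\|Z_t\|$, or with $0$ if $Z_t=0$. We make these choices depend only on the signs of the first $t$ blocks. We have $\|Z_t\|\le2\|X_t\|$, so (3.9) gives, on every path,

$$\Big\|\sum_tZ_t\Big\|\le2c_3n^{1/2-1/q_0}\Big(\sum_t\|X_t\|^2\Big)^{1/2}.$$

The subspace $V_t$ is determined by the signs of the earlier blocks. By John's theorem, its dual is $\sqrt k$-isomorphic to a Hilbert space. Conditioning on those signs and using the orthogonality of martingale differences, we get

$$\mathbb E\|Y_t\|^2\le k\sum_{i\in\text{block }t}\mathbb E\|d_i\|^2.$$

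The two estimates together yield

$$\Theta(nm)\le2c_3n^{1/2-1/q_0}\,\Theta(m)+\sqrt{nk}\quad\text{for all }m,\tag{3.10}$$

where $k$ does not depend on $m$.

Given $q_1>q_0$, fix $n\ge2$ so large that $2c_3n^{1/2-1/q_0}\le n^{1/2-1/q_1}$. The last number exceeds $1$. Iterating (3.10) and using the monotonicity of $\Theta$, we obtain $\Theta(m)=O(m^{1/2-1/q_1})$. Lemma 2.3 gives $q(E)\le q_1$. Finally, let $q_1\downarrow q_0$. ∎

**Theorem 3.7.** *Let $E$ be a Banach space with $q=q(E)\in(2,\infty]$. If $e_N(E)=O(N^{-\gamma})$, then $\gamma\le\alpha(q)$.*

*Proof.* Suppose that $\gamma>2/q+\nu(q)$. If $q=\infty$, put $r=\infty$. Otherwise choose a finite $r>q$ with $\gamma-\nu(r)>2/q$. In both cases there is $q_0$ with

$$\max\Big\{2,\frac2{\gamma-\nu(r)}\Big\}<q_0<q.\tag{3.11}$$

We first show that Player I can enforce the first condition in (3.7), by a bounded strategy and with $K$ independent of $n$. If $r=\infty$, the condition holds automatically with $K=1$.

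If $r<\infty$, take an equivalent $r$-uniformly convex norm $|\cdot|$ and a finite $\frac12$-net $\mathcal N$ in the unit ball of $\ell_{r'}^n$. In round $i$, Player I includes in his subspace the vectors $J_{r'}(\sum_{l<i}v_l\varphi_l)$ for all $v\in\mathcal N$. The linear term in (2.2) then vanishes in every round. Therefore

$$\Big|\sum_iv_i\varphi_i\Big|^{r'}\le\tilde c\sum_i|v_i|^{r'}|\varphi_i|^{r'}\quad\text{for all }v\in\mathcal N.$$

So the operator $v\mapsto\sum_i v_i\varphi_i$ from $\ell_{r'}^n$ to $E^*$ has norm at most a constant $K$ that depends only on $E$ and $r$. By duality, this is the required condition.

Now fix $N\ge2$ and $a\in(0,1]$, and take an $N$-step method whose gap on $\mathcal F(E)$ is at most $cN^{-\gamma}$, with $c$ independent of $N$. Let $n$ be as in P1. Match the rounds of $\Gamma(n,a)$ with the coordinates in P2, in order of increasing layer.

Player I carries out the simulated run. In each round belonging to layer $t$, he names the span of the vectors above together with all $x_l,y_l$ for $l\le\min\{t,N+1\}$. This strategy is bounded, and it ensures (3.8) and the first condition in (3.7).

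If the second condition in (3.7) also held for some $u\in B$, Lemma 3.4 would give $a^2\le48cK^2\Lambda N^{-\gamma}$. By (3.1), Player I therefore wins $\Gamma(n,a)$, with $n\le c_0N\log N$, whenever

$$a^2>48cc_0K^2N^{\nu(r)-\gamma}(\log N)^5.$$

For each $a$, take the least $N\ge2$ that satisfies this inequality. By (3.11), the corresponding $n$ is $O(a^{-q_0})$. Lemma 3.6 gives $q(E)\le q_0<q$, which is a contradiction. ∎

**Corollary 3.8.** *For every Banach space $E$, the following are equivalent.*

*(i) $e_N(E)=O(N^{-\gamma})$ for every $\gamma<1$.*

*(ii) For every $q>2$, the space $E$ has an equivalent $q$-uniformly convex norm.*

*Moreover, if $e_N(E)=O(N^{-\gamma})$ for some $\gamma>1/2$, then $E$ is superreflexive.*

*Proof.* Lemma 2.4 shows that (ii) implies (i). The other statements follow from Theorem 3.7, since $\alpha(q)<1$ for $q>2$ and $\alpha(\infty)=1/2$. ∎

## 4. APPLICATIONS

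**4.1. Lebesgue Spaces.** In this scale the characterization holds with no loss in the exponents.

**Corollary 4.1.** *Let $1\le p\le\infty$ and let $L_p$ be infinite-dimensional. Then $e_N(L_p)=O(1/N)$ if and only if $1<p\le2$, that is, if and only if $L_p$ is 2-uniformly convex.*

*Proof.* Apply Lemma 2.4 for $1<p\le2$ and Theorem 3.5 for $p>2$. Since $L_1$ is not reflexive, Corollary 3.8 covers $p=1$. ∎

**4.2. Smooth Games on the Cube.** For $E=\ell_\infty^d$, the feasible set is $[-1,1]^d\times[-1,1]^d$. Inverting the bound in Theorem 3.5(i) gives the following.

**Corollary 4.2.** *There is an absolute constant $c>0$ such that, for all small $\epsilon>0$ and all $d\ge\epsilon^{-5}$, a deterministic method needs at least $c\,\epsilon^{-2}\log^{-12}(1/\epsilon)$ evaluations to guarantee a gap of at most $\epsilon$ on $\mathcal F(\ell_\infty^d)$.*

Either player alone can optimize to accuracy $\epsilon$ with $O(1/\epsilon)$ evaluations. Thus the game is polynomially harder than its two halves. In particular, the rate that [17] attains for bilinear games between a cube and a simplex has no analogue for general smooth games between two cubes.

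**4.3. Inverse Strongly Monotone Variational Inequalities.** For $\bar z\in C$, convexity and concavity give

$$\operatorname{Gap}_f(\bar z)\le\sup_{z\in C}\langle\bar z-z,A\bar z\rangle.$$

All the hard instances above have 1-inverse strongly monotone operators, by Lemma 3.4. Hence Theorems 3.5 and 3.7 remain true for (1.1) on $C=B\times B$, over the class of 1-inverse strongly monotone operators, with the right-hand side as the measure of error.

## 5. CONCLUSION

For smooth saddle point problems on a product of unit balls, deterministic first-order methods reach every exponent below $1$ exactly in the spaces that can be renormed to be $q$-uniformly convex for every $q>2$. Among infinite-dimensional Lebesgue spaces, the rate $O(1/N)$ holds exactly in the 2-uniformly convex ones. So no change of step size, anchor, inertia or projection can carry that rate to $L_p$ with $p>2$. These results concern worst-case rates, and do not restrict convergence theorems that assert no rate.

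Two questions are not settled here. First, when $q=q(E)>2$, we only locate the optimal exponent between $2/q$ and $\alpha(q)$. Second, for general spaces we do not decide whether the exact rate $O(1/N)$ forces an equivalent 2-uniformly convex norm.
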